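\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\sgn}{sign}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{When No Concave Penalty Beats the LASSO\\ in Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a concave penalty can improve on the LASSO in recovery from noisy Gaussian measurements. We consider global minimizers and allow every concave penalty, including log-sum, $\ell_p$, SCAD, MCP, and $\ell_0$. No replica symmetry is assumed. The answer depends on the hazard rate of one signal entry observed in Gaussian noise. Suppose that this rate increases uniformly, and that either the largest signal entries explain a small fraction of the variance of the observations or the measurement rate is large. We prove that the optimally tuned LASSO then has exactly the smallest asymptotic mean squared error (MSE) in the whole class, even if the competing penalty is chosen after seeing the data and the signal. For Bernoulli--Gaussian signals, this holds at all sufficiently low measurement rates and all noise levels. At arbitrary parameter values, we obtain a criterion, sharp up to boundary cases, for the LASSO to be locally optimal among concave penalties. When the criterion is violated, we construct a concave penalty whose global minimizer has a strictly smaller MSE.
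\end{abstract}

\section{Introduction}

In sparse signal recovery, a signal $\bm{x}^0\in\mathbb{R}^N$ is estimated from $M$ noisy measurements $\bm{y}=\bm{A}\bm{x}^0+\bm{w}$, often by minimizing
\begin{align}
F_R(\bm{x})=\frac{1}{2N}\|\bm{A}\bm{x}-\bm{y}\|_2^2+\frac1N\sum_{i=1}^N R(x_i).
\label{eq:obj}
\end{align}
The LASSO~\cite{Tib} takes $R$ proportional to $|x|$ and therefore shrinks large entries as much as small ones. Penalties that are concave in $|x|$ reduce this bias. They include the log-sum penalty $\lambda_{\rm pen}\log(1+|x|/\varepsilon)$~\cite{CWB}, $\ell_p$ with $0\le p<1$, SCAD~\cite{FL}, and MCP~\cite{Zh}.

Less bias does not always mean less error. Morita and Ohzeki~\cite{MO}, extending~\cite{MRO}, numerically evaluated the state evolution (SE) of approximate message passing (AMP) with an adaptively smoothed log-sum penalty. They found that the LASSO has a smaller mean squared error (MSE) at high signal densities and low measurement rates. This could be a weakness of the log-sum shape, of the smoothing rule, or of the algorithm. We ask whether, instead, no concave penalty can win there, even with unlimited computation.

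Related comparisons concern particular penalties or simpler models. The LASSO outperforms best subset selection in low-SNR simulations~\cite{HTT}; see also~\cite{MRD} and, for the sequence model,~\cite{GWM}. The closest statement we know is due to Zheng \emph{et al.}~\cite{Zheng}, who showed at the level of SE and replica predictions that $\ell_1$ outperforms $\ell_p$, $p<1$, at large noise. For convex penalties, the asymptotic MSE is known~\cite{BM,TOH}, and log-concavity of the smoothed signal law determines whether they can match Bayes-optimal AMP~\cite{CM}.

For nonconvex penalties, the difficulty is that SE need not describe the minimizer of \eqref{eq:obj}. Vilucchio \emph{et al.}~\cite{Vil} proved the replica-symmetric formula by matching a Gaussian comparison lower bound with an AMP upper bound; see also~\cite{MS,LAP} on nonconvex asymptotics. The matching in~\cite{Vil} requires a Lipschitz proximal operator and the replicon stability condition. For $\ell_p$ with $p<1$, these requirements fail at every parameter value.

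We use the same two kinds of bounds, but we do not need them to match. We show that the gap between them is controlled by the square of the excess risk of the scalar proximal operator over soft thresholding. In the regimes treated below, this gap is too small for the minimizer to make up that excess.

This gives three results. First, under a hazard-rate condition, the LASSO is exactly optimal among all concave penalties when the explained variance is small or the measurement rate is large (Theorem~\ref{thm:global}). Second, at every measurement rate and noise level, we locate the boundary at which the LASSO stops being locally optimal (Theorem~\ref{thm:local}). Third, we show that both phases occur in the model of~\cite{MO}, and we prove the SE comparison observed there on an explicit region (Corollary~\ref{cor:bg}). Global optimality between the two regimes of Theorem~\ref{thm:global} is not proved here.

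\section{Preliminaries}

\subsection{Problem Setting}

The entries of $\bm{A}$, $\bm{w}$, and $\bm{x}^0$ are independent. Their laws are $\mathcal N(0,1/N)$, $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and that of a variable $X$ with $0<\E X^2<\infty$, respectively. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$, and ``w.h.p.'' means with probability tending to one. We write $\MSE(\bm{x})=\|\bm{x}-\bm{x}^0\|_2^2/N$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. The effective noise level of an error $E$ is\footnote{The recursion printed in~\cite{MO} uses the variance $\sigma^2+E/\alpha$, which amounts to rescaling the noise. Corollary~\ref{cor:bg} is unaffected by this rescaling.}
\begin{align*}
s(E)=\sqrt{(\sigma^2+E)/\alpha},\qquad \tau_0=s(\E X^2).
\end{align*}

A \emph{concave penalty} is an even function $R\not\equiv0$ with $R(0)=0$ that is concave and nondecreasing on $[0,\infty)$. A jump at zero is allowed. The regularization parameter is absorbed into $R$.

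We call a vector \emph{basic} if it has at most $M$ nonzero entries. For a fixed $R$, almost surely every global minimizer of $F_R$ is basic. Otherwise, move along a null vector of $M+1$ active columns toward the nearest point where an entry vanishes. The penalty is concave on the surrounding interval and has an interior minimum, so it is constant and each of its terms is affine. If $R(0^+)>0$, the endpoint is strictly better. If $R(0^+)=0$, the null vector is orthogonal to a nonzero vector of slopes of affine pieces of $R$. There are countably many such vectors, so this has probability zero.

\subsection{Hazard Function and the LASSO Benchmark}

Let $H=X+\tau Z$, where $Z$ is standard normal and independent of $X$. Let $p$ be the density of $|H|$ and $Q(t)=\Prob(|H|>t)$. Our central object is the scaled hazard rate
\begin{align}
m(t)=m_\tau(t)=\tau^2p(t)/Q(t),\qquad t\ge0 .
\end{align}
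Put $b(t)=\E[X\sgn H\mid |H|=t]$, which is positive for $t>0$. Gaussian integration by parts and the identity $\tau^2p'=(b-t)p$ give
\begin{align}
\E[\tau Z\sgn H;\,|H|>t]&=\tau^2p(t)=m(t)Q(t),\label{eq:stein}\\
m'(t)&=\frac{p(t)}{Q(t)}\bigl(m(t)-t+b(t)\bigr).\label{eq:mprime}
\end{align}
Soft thresholding $\eta_\theta(h)=\sgn(h)(|h|-\theta)_+$ has risk $r(\theta)=\|\eta_\theta(H)-X\|^2$, and \eqref{eq:stein} gives
\begin{align}
r'(\theta)=2(\theta-m(\theta))Q(\theta).\label{eq:rprime}
\end{align}
The minimum $r_*(\tau)$ of $r$ is attained at a finite positive threshold~\cite{MMB}. It is continuous in $\tau$. Moreover, $r_*(\tau)/\tau^2$ is nonincreasing, because the risk at unit noise increases with the absolute value of the mean~\cite{DJ}. Hence $\alpha\tau^2=\sigma^2+r_*(\tau)$ has a unique solution $\tau_L\le\tau_0$, and
\begin{align}
\sigma^2+r_*(\tau)-\alpha\tau^2\ge\sigma^2(1-\tau^2/\tau_L^2)
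\quad(\tau\le\tau_L).\label{eq:below}
\end{align}

Let $E_L=r_*(\tau_L)$, and let $\theta_L$ be an optimal threshold at $\tau_L$, so that $m(\theta_L)=\theta_L$. At these values, integration by parts gives
\[
E_L=\tau_L^2Q(\theta_L)+\E[XH;|H|\le\theta_L]\ge\tau_L^2Q(\theta_L).
\]
Thus $Q(\theta_L)<\alpha$, and we can define
\[
\lambda_L=\frac1{\alpha-Q(\theta_L)},\qquad R_L(x)=\frac{\theta_L}{\lambda_L}|x|.
\]
The penalty $R_L$ is the optimally tuned LASSO, and its limiting MSE is $E_L$~\cite{BM}. This limit also follows from the proof of Theorem~\ref{thm:local}(b) with zero perturbation.

\subsection{Proximal Operator of a Concave Penalty}

For $\lambda>0$, define the convex function
\[
\psi(h)=\max_x\{hx-x^2/2-\lambda R(x)\}.
\]
The maximizer $S(h)=\psi'(h)$, unique for all but countably many $h$, is the proximal operator of $\lambda R$. It is odd and nondecreasing, and $|S(h)|\le|h|$. It vanishes on $[0,\theta)$ and is positive on $(\theta,\infty)$, where
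\[
\theta=\inf_{x>0}\{x/2+\lambda R(x)/x\}.
\]
This threshold increases continuously from $0$ to $\infty$ with $\lambda$.

For $h>\theta$, the penalty is differentiable at $S(h)$, and $h-S(h)=\lambda R'(S(h))$ is nonincreasing. Therefore
\[
S=\eta_\theta+\xi,
\]
where $\xi$ is odd, nondecreasing, zero on $(-\theta,\theta)$, and bounded by $\theta$. For $0<j<\theta$, let $t_j=\inf\{h:\xi(h)>j\}\ge\theta$. Writing $\xi(h)=\sgn(h)\int_0^\theta\mathbb{I}_{\{|h|>t_j\}}dj$ and using \eqref{eq:stein}, we obtain
\begin{align}
E_S&\coloneqq\|S(H)-X\|^2\notag\\
&=r(\theta)+2\int_0^\theta(j+m(t_j)-\theta)Q(t_j)\,dj,\label{eq:risk}\\
d&\coloneqq\tau^{-1}\E[ZS(H)]=Q(\theta)+\int_0^\theta p(t_j)\,dj,\label{eq:d}\\
Y&\coloneqq\E\bigl[Z\xi(H)|\xi(H)|\bigr]=\frac2\tau\int_0^\theta j\,m(t_j)Q(t_j)\,dj.\notag
\end{align}
The integrands are zero when $t_j=\infty$. The quantity $Y$ measures the roughness of $S$. The next lemma shows that roughness costs risk.

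\begin{lemma}\label{lem:scalar}
Let $0<\mu<1$ and $a=\theta-m(\theta)$. Suppose that $m(t)\ge m(\theta)$ for $t\ge\theta$. If $a>0$, suppose also that $m'\ge\mu$ on $[\theta-a/(1-\mu),\theta]\cap[0,\infty)$. Then
\[
E_S-r_*(\tau)\ge\mu\tau Y/\theta\ge0 .
\]
\end{lemma}

\begin{IEEEproof}
Put $I_0=\int Q(t_j)dj$, $I_1=2\int jQ(t_j)dj$, and $I_2=2\int(m(t_j)-m(\theta))Q(t_j)dj\ge0$. Then
\[
E_S-r(\theta)=I_2+I_1-2aI_0,\quad \tau Y\le\theta I_2+(\theta-a)I_1 .
\]
If $a\le0$, then $I_1\le2\theta I_0$ gives $\tau Y\le\theta(E_S-r(\theta))$.

If $a>0$, then $t-m(t)\ge a-(1-\mu)(\theta-t)\ge0$ on the stated interval. Since $m(0)>0$, the interval does not reach zero. By \eqref{eq:rprime},
\[
r(\theta)-r_*(\tau)\ge Q(\theta)a^2/(1-\mu).
\]
Since $0\le Q(t_j)\le Q(\theta)$, we have $I_0^2\le Q(\theta)I_1$. Hence $2aI_0\le Q(\theta)a^2/(1-\mu)+(1-\mu)I_1$, and
$E_S-r_*(\tau)\ge I_2+\mu I_1\ge\mu\tau Y/\theta$.
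\end{IEEEproof}

The same quantity controls noise sensitivity. Let $Z,Z'$ be jointly standard normal and independent of $X$, with correlation $c=\cos\varphi\ge0$. Put $D=\|Z-Z'\|$ and $H'=X+\tau Z'$. Counting crossings along the rotation from $Z$ to $Z'$ (cf.~\cite{Led}) shows that a level $z$ lies between them with probability at most
$(\varphi/\pi)e^{-z^2/2}\le\frac{\sqrt\pi}2D\phi(z)$, where $\phi$ is the standard normal density. For bounded nondecreasing $\Xi$, integration over levels yields
\begin{align}
\E|\Xi(H)-\Xi(H')|\le\tfrac{\sqrt\pi}{2}D\,\E[Z\Xi(H)].\label{eq:cross}
\end{align}
Apply this to $\Xi=\xi|\xi|$, using $(u-v)^2\le2\bigl|u|u|-v|v|\bigr|$. For Lipschitz $g$, the Hermite expansion and $1-c^n\le n(1-c)$ give
\begin{align}
\|g(H)-g(H')\|\le\tau\|g'(H)\|D.\label{eq:poincare}
\end{align}
Taking $g=\eta_\theta$, we conclude that
\begin{align}
\|S(H)-S(H')\|\le\tau\sqrt{Q(\theta)}\,D+(\sqrt\pi DY)^{1/2}.\label{eq:rough}
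\end{align}

\subsection{Lower Bound by Gaussian Comparison}

For $\tau,\lambda>0$ and $\beta=\tau/\lambda$, define
\begin{align}
\Phi(E;\tau,\lambda)&=\alpha\beta s(E)-\frac{\beta^2}2+\frac{\E X^2-E}{2\lambda}-\frac{\E\psi(H)}\lambda\notag\\
&=\Phi_0(\tau,\lambda)-\frac{\alpha}{2\lambda}(s(E)-\tau)^2,\label{eq:phi}
\end{align}
where $\Phi_0$ does not depend on $E$.

\begin{lemma}\label{lem:lower}
Fix $R,\tau,\lambda$, and $B<\infty$. W.h.p., all $\bm{x}$ with $\MSE(\bm{x})\le B$ satisfy $F_R(\bm{x})\ge\Phi(\MSE(\bm{x});\tau,\lambda)-o(1)$.
\end{lemma}

\begin{IEEEproof}
We use Gordon's inequality~\cite{Gor,TOH} in the following form. Let $\bm{G},\bm{g},\bm{h}$ have independent standard normal entries, let $\bm{v}$ range over a bounded set, and let $J$ be bounded. Then, for every $c$,
\begin{multline*}
\Prob\bigl(\inf\{\|\bm{G}\bm{v}\|_2+J(\bm{v})\}<c\bigr)\\
\le2\Prob\bigl(\inf\{\|\bm{g}\|_2\|\bm{v}\|_2-\bm{h}^\top\bm{v}+J(\bm{v})\}\le c\bigr).
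\end{multline*}
Continuity of $J$ is not needed, since one can pass through finite subsets of a countable dense subset of its graph.

Put $\widetilde{\bm{A}}=[\bm{A},-\bm{w}/(\sigma\sqrt N)]$ and $\bm{v}=(\bm{x}-\bm{x}^0,\sigma\sqrt N)$, so that $\widetilde{\bm{A}}\bm{v}=\bm{A}\bm{x}-\bm{y}$. The quadratic term of $F_R$ is at least $\beta\|\widetilde{\bm{A}}\bm{v}\|_2/\sqrt N-\beta^2/2$. Apply Gordon's inequality to this bound on $F_R-\Phi$. In each coordinate of the resulting expression, use
\[
R(x)-\beta Z(x-X)\ge\frac{X^2-(x-X)^2}{2\lambda}-\frac{\psi(H)}\lambda+\beta ZX
\]
with $(X,Z)=(x_i^0,h_i)$. The law of large numbers completes the proof.
\end{IEEEproof}

For a square-integrable variable $f$ defined jointly with $(X,Z)$, put $s_f=s(\|f-X\|^2)$, $\beta_f=\alpha s_f-\E[Zf]$, and
\[
W_f=\E[\psi(H)-Hf+f^2/2+\lambda R(f)]\ge0 .
\]
Expanding the definitions gives
\begin{align}
\frac{\beta_f^2}2+\E R(f)=\Phi_0-\frac{\alpha(s_f-\tau)^2}{2\lambda}+\frac{W_f}\lambda+\frac{(\beta_f-\beta)^2}2.\label{eq:identity}
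\end{align}

\subsection{Upper Bound by Message Passing}

A number $U$ is \emph{attainable} if $\inf F_R\le U+o(1)$ w.h.p. Limits of attainable numbers are attainable. We construct test vectors by the conditioning method that underlies SE~\cite{Bol}. They only certify a value of the objective, so they may depend on $\bm{x}^0$.

Let $G_0,G_1,\dots$ be independent standard normals, independent of $X$, and let $\Pi$ be the $L^2$ projection onto their span. Choose successively square-integrable functions $f_t$ of $X$, $G_0,\dots,G_{t-1}$, and auxiliary independent normals. Put $e_t=(f_t-X,\sigma)\in L^2\oplus\mathbb{R}$. Obtain $u_0,u_1,\dots$ from $e_0,e_1,\dots$ by Gram--Schmidt, inserting a fresh auxiliary normal if $e_t$ lies in the preceding span. The \emph{field} of $f_t$ is
\[
Z_t=\sum_{i\le t}\frac{\langle e_t,u_i\rangle}{\|e_t\|}G_i .
\]
The fields are jointly standard normal and independent of $X$, and $\E[Z_tZ_{t'}]$ is the cosine of the angle between $e_t$ and $e_{t'}$.

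\begin{lemma}\label{lem:upper}
For each $T$, the number $\frac12\|\alpha s_{f_T}Z_T-\Pi f_T\|^2+\E R(f_T)$ is attainable.
\end{lemma}

\begin{IEEEproof}
We construct orthonormal $\bm{v}_t\in\mathbb{R}^{N+1}$, orthonormal $\bm{p}_t\in\mathbb{R}^M$, and standard normal $\bm{g}_t\in\mathbb{R}^{N+1}$. Evaluate the first component of $u_t$ coordinatewise at $\bm{x}^0,\bm{g}_0,\dots,\bm{g}_{t-1}$ and auxiliary normal vectors. Divide by $\sqrt N$ and append the second component. Orthonormalize against the earlier $\bm{v}_i$ to obtain $\bm{v}_t$.

Given the earlier products $\widetilde{\bm{A}}\bm{v}_i$ and $\widetilde{\bm{A}}^\top\bm{p}_i$, the block of $\widetilde{\bm{A}}$ orthogonal to these directions is still Gaussian. Hence the component of $-\widetilde{\bm{A}}\bm{v}_t$ orthogonal to the earlier $\bm{p}_i$ has norm $\sqrt\alpha+o(1)$. Let $\bm{p}_t$ be its direction. The component of $\sqrt N\widetilde{\bm{A}}^\top\bm{p}_t$ orthogonal to $\bm{v}_0,\dots,\bm{v}_t$ is conditionally standard normal on that subspace. Complete it with independent normals to obtain $\bm{g}_t$.

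The $\bm{g}_t$ are exactly standard normal and independent of each other, of $\bm{x}^0$, and of the auxiliary vectors. The law of large numbers therefore applies without any continuity of $f_t$ or $R$. It also shows that orthonormalization changes each vector by $o(1)$. By construction, $\widetilde{\bm{A}}\bm{v}_t$ lies in the span of $\bm{p}_0,\dots,\bm{p}_t$, and
\[
\bm{p}_i^\top\widetilde{\bm{A}}\bm{v}_t=-\sqrt\alpha\,\mathbb{I}_{\{i=t\}}+\bm{g}_i^\top\bm{v}_t/\sqrt N+o(1).
\]
If $\bm{x}$ is the coordinatewise evaluation of $f_T$, then
\[
\frac1N\|\bm{A}\bm{x}-\bm{y}\|_2^2\to\sum_{i\le T}\bigl(\sqrt\alpha\langle e_T,u_i\rangle-\E[G_if_T]\bigr)^2 .
\]
Since $\|e_T\|=\sqrt\alpha\,s_{f_T}$, the claim follows.
\end{IEEEproof}

We say that $\tau$ is \emph{excluded} for $R$ if $U<\Phi_0(\tau,\lambda)$ for some $\lambda$ and some attainable $U$. The difference is the \emph{margin}. Suppose that every $\tau$ in a compact interval is excluded with margin greater than $\gamma\ge0$. Lemma~\ref{lem:lower} and a finite cover then show that, w.h.p.,
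\begin{align}
F_R(\bm{x})>\inf F_R+\gamma\label{eq:excluded}
\end{align}
whenever $s(\MSE(\bm{x}))$ lies in a fixed neighborhood of that interval.

\section{Global Optimality of the LASSO}

Define
\[
V_\alpha=\min_{t\ge0}\{\alpha t+\E(X^2-t)_+\},\qquad \omega=\frac{V_\alpha}{\sigma^2+\E X^2}.
\]
Here $V_\alpha$ is the limit of $1/N$ times the sum of the $\min(M,N)$ largest values of $(x_i^0)^2$. Thus $\omega$ is the fraction of the variance of an observation that these entries explain.

\begin{theorem}\label{thm:global}
For each $\mu\in(0,1)$ there is $c(\mu)>0$ with the following property. Suppose that $m_\tau'\ge\mu$ on $[0,\infty)$ whenever $(1-\omega)\tau_0^2\le\tau^2\le\tau_0^2$, and that
\begin{align}
\alpha\ge210\,\mu^{-7/2}\quad\text{or}\quad\omega\le\frac{c(\mu)}{\log^9(2+1/\alpha)}.\label{eq:regimes}
\end{align}
Then for every $\epsilon>0$, w.h.p., simultaneously for all concave penalties $R$, every basic global minimizer $\hat{\bm{x}}$ of $F_R$ satisfies
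\[
\MSE(\hat{\bm{x}})\ge E_L-\epsilon .
\]
For a fixed $R$, the bound holds w.h.p.\ for all global minimizers.
\end{theorem}

\subsection{Excluding Errors Below the LASSO Error}

Fix $R,\tau,\lambda$, and write $s=s(E_S)$ and $\beta_S=\alpha s-\tau d$. In Lemma~\ref{lem:upper}, take
\begin{align}
f_t=S(X+\tau Z_{t-1}),\label{eq:iteration}
\end{align}
starting from an auxiliary normal $Z_{-1}$. Every $e_t$ has norm $\sqrt\alpha\,s$. The correlation of consecutive fields starts at zero and is updated by a power series with nonnegative coefficients summing to one. It therefore increases to a limit. The corresponding limit $D$ of $\|Z_t-Z_{t-1}\|$ satisfies
\begin{align}
\sqrt\alpha\,sD=\|S(H)-S(H')\|,\qquad\|Z-Z'\|=D.\label{eq:fixedD}
\end{align}
The iterates need not converge, so $D$ may be positive. Since $\Pi f_t=\tau dZ_{t-1}$ for $t\ge1$, the number
\begin{align}
U=\tfrac12\beta_S^2+\E R(S(H))+\tfrac12\alpha s\tau dD^2\label{eq:U}
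\end{align}
is attainable.

We choose $\lambda$ to solve
\begin{align}
\beta_S=\tau/\lambda.\label{eq:balance}
\end{align}
A solution exists: $\beta_S-\tau/\lambda$ is continuous by dominated convergence, tends to $-\infty$ as $\lambda\to0$, and tends to $\alpha\tau_0$ as $\lambda\to\infty$. At a solution, $k\coloneqq\tau d/(\alpha s)<1$, and \eqref{eq:identity} gives
\begin{align}
\Phi_0-U=\frac\alpha{2\lambda}\Bigl[(s-\tau)^2-\frac{k}{1-k}s\tau D^2\Bigr].\label{eq:margin}
\end{align}

\begin{lemma}\label{lem:key}
Let $\tau<\tau_L$, let $\lambda$ solve \eqref{eq:balance}, and assume the hypotheses of Lemma~\ref{lem:scalar}. Then
\begin{align}
\alpha(s^2-\tau^2)&\ge\sigma^2(1-\tau^2/\tau_L^2)+\mu\tau Y/\theta,\label{eq:gap}\\
D&\le\frac{2\sqrt\pi\,\theta\,(s-\tau)}{\mu\tau s(1-\sqrt k)^2}.\label{eq:Dbound}
\end{align}
Moreover, $\tau$ is excluded with margin at least $\alpha^2(s-\tau)^2/8$ if
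\begin{align}
\alpha\ge50\,d\max\{1,\theta^2/(\mu\tau)^2\}.\label{eq:small}
\end{align}
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:scalar} and \eqref{eq:below} give \eqref{eq:gap}, without using \eqref{eq:balance}. In particular, $s>\tau$. Since $Q(\theta)\le d$, we have $\tau^2Q(\theta)\le k\alpha s^2$. Combining \eqref{eq:rough} and \eqref{eq:fixedD} gives
\[
\alpha s^2(1-\sqrt k)^2D\le\sqrt\pi\,Y .
\]
Inserting \eqref{eq:gap} and $s+\tau\le2s$ proves \eqref{eq:Dbound}.

Under \eqref{eq:small}, both $k$ and $k\theta^2/(\mu\tau)^2$ are at most $1/50$. The ratio of the second term in the bracket of \eqref{eq:margin} to the first is then at most
\[
\frac{4\pi/50}{(1-1/50)(1-50^{-1/2})^4}<\frac12 .
\]
Finally, $1/\lambda=\alpha s(1-k)/\tau\ge\alpha/2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:global}}

We first prove the following claim. There is $\gamma>0$, independent of $R$, such that for each fixed $R$, w.h.p., \eqref{eq:excluded} holds for all basic $\bm{x}$ with $\MSE(\bm{x})\le E_L-\epsilon/2$.

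A basic vector has MSE at least $\E X^2-V_\alpha-o(1)$. It therefore suffices to consider
\[
\sqrt{1-\omega}\,\tau_0\le\tau\le s(E_L-\epsilon/2).
\]
On this interval, \eqref{eq:gap} bounds the margin of Lemma~\ref{lem:key} from below, uniformly in $R$. Also $m(t)\ge\mu t$, so
\begin{align}
Q(t)\le e^{-\mu t^2/(2\tau^2)}.\label{eq:subg}
\end{align}
The same tail bound holds at $\tau=\tau_0$.

\emph{Step 1: large measurement rate.}
By \eqref{eq:stein} and Cauchy--Schwarz, $\tau p\le\sqrt Q$. With $v=\theta/\tau$, \eqref{eq:d} gives $d\le e^{-\mu v^2/2}+ve^{-\mu v^2/4}$. Hence $d\le2\mu^{-1/2}$ and
\[
v^2d\le\frac2{e\mu}+\Bigl(\frac6{e\mu}\Bigr)^{3/2}\le4.2\,\mu^{-3/2}.
\]
The first condition in \eqref{eq:regimes} thus implies \eqref{eq:small}, which proves the claim in this regime.

\emph{Step 2: small explained variance.}
Now assume $\alpha<210\mu^{-7/2}$ and the second condition in \eqref{eq:regimes}. In this step, implicit constants depend only on $\mu$. Put
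\[
q=\alpha\omega^{1/3},\qquad L=\log(e/q).
\]
By decreasing $c(\mu)$, we can ensure that $q<\min(\alpha,1)$ and make $\omega L^9$ as small as we wish.

Choose $\theta_1$ with $Q(\theta_1)=q$, and choose $\lambda_1$ whose threshold is $\theta_1$. Both $Z$ and $H/\tau$ are sub-Gaussian, and $|S(H)|\le|H|\mathbb{I}_{\{|H|\ge\theta\}}$. Thus, for all $\lambda\ge\lambda_1$,
\begin{align}
d\lesssim qL,\quad\theta^2d/\tau^2\lesssim qL^2,\quad\|S(H)\|^2\lesssim\tau^2qL.\label{eq:tails}
\end{align}
These bounds imply \eqref{eq:small}. If $\beta_S\le\tau/\lambda$ at $\lambda=\lambda_1$, then \eqref{eq:balance} has a solution $\lambda\ge\lambda_1$, and Lemma~\ref{lem:key} excludes $\tau$. If this happens for every $\tau$ in the interval, the claim follows.

Otherwise, $1/\lambda_1<\beta_S/\tau$ for some $\tau$. We show that the penalty is then so weak that \eqref{eq:U}, with $\lambda=\lambda_1$, beats every vector in the claim. Write $S$ for $S(H)$. Since $\E[XS]\ge0$ and $s,\tau_0\ge\tau$,
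\begin{align*}
\tfrac12\beta_S^2-\tfrac12\alpha^2\tau_0^2&\le\beta_S(\beta_S-\alpha\tau_0)\\
&\le\frac{\beta_S}\tau\bigl(\tfrac12\|S\|^2-\tau^2d\bigr).
\end{align*}
We also have $\lambda_1\E R(S)=\E[XS]+\tau^2d-\frac12\|S\|^2-\E\psi(H)$, and $\alpha s^2D^2\le4\|S\|^2$ by \eqref{eq:fixedD}. Therefore
\[
U-\tfrac12\alpha^2\tau_0^2\le\frac{\beta_S}\tau\bigl(\E[XS]-\E\psi(H)\bigr)+2d\|S\|^2 .
\]
By \eqref{eq:stein}, $P\coloneqq\sup_{t\ge\theta_1}p(t)\lesssim q\sqrt L/\tau$. Consequently,
\begin{align*}
\E\psi(H)&\ge\tfrac12\E(|H|-\theta_1)_+^2\ge\frac{q^3}{6P^2}\gtrsim\frac{\tau^2q}L,\\
\E[XS]&\le\sqrt{V_\alpha}\,\|S\|\lesssim\tau^2\sqrt{\alpha\omega qL}.
\end{align*}
Using \eqref{eq:tails}, $\beta_S/\tau\ge\alpha-d\ge\alpha/2$, and the smallness of $\omega L^9$, we obtain
\begin{align}
\tfrac12\alpha^2\tau_0^2-U\gtrsim\alpha^2\tau_0^2\omega^{1/3}/L.\label{eq:testgain}
\end{align}

Now let $\bm{x}$ be basic with $\MSE(\bm{x})\le E_L\le\E X^2$. Expanding the MSE gives $\|\bm{x}\|_2/\sqrt N\le2\sqrt{V_\alpha}+o(1)$, where $V_\alpha=\alpha\omega\tau_0^2$. Conditioning on $(\bm{x}^0,\bm{y})$ shows that the empirical law of $\bm{A}^\top\bm{y}/\alpha$ converges, with its second moment, to that of $X+\tau_0Z$. By \eqref{eq:subg}, any $M$ of its entries have squared norm $\lesssim N\alpha\tau_0^2L$. Hence, w.h.p.,
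\[
F_R(\bm{0})-F_R(\bm{x})\le\bm{y}^\top\bm{A}\bm{x}/N\lesssim\alpha^2\tau_0^2\sqrt{\omega L}.
\]
For small $\omega L^9$, this is less than half of the lower bound in \eqref{eq:testgain}. Since $F_R(\bm{0})\to\alpha^2\tau_0^2/2$, the claim follows.

\emph{Step 3: all penalties simultaneously.}
Let $\hat{\bm{x}}$ be a basic minimizer of $F_R$ with $\MSE(\hat{\bm{x}})<E_L-\epsilon$. We have $N^{-1}\sum_i\min(|\hat x_i|,1)\le F_R(\bm{0})/R(1)$. If $R(1)$ exceeds a large constant $K$, all but a small fraction of the entries are near zero. The MSE is then at least $\E X^2-\epsilon$, a contradiction. So $R(1)\le K$.

Fix $\delta\in(0,1)$. For $t>0$, let $\bar R(t)$ be the minimum of the affine majorants of $R$ on $[0,\infty)$ whose two coefficients lie in $(\delta/4)\mathbb{Z}\cap[0,K']$, and let $\bar R(0)=0$. Only finitely many concave penalties $\bar R$ arise. For large $K'=K'(K,\delta)$,
\[
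R(t)\le\bar R(t)\le R(t+\delta)+\delta(1+t^2).
\]
To see this, round up the tangent at $t+\delta$ for bounded $t$, and round up $K(1+t)$ for large $t$. The basic vector $\bm{x}'=\eta_\delta(\hat{\bm{x}})$ therefore satisfies
\[
F_{\bar R}(\bm{x}')\le F_R(\hat{\bm{x}})+O(\delta)\le\inf F_{\bar R}+O(\delta)
\]
and $\MSE(\bm{x}')\le E_L-\epsilon+O(\delta)$. The implied constants do not depend on $R$, since $\|\bm{A}\|_{\rm op}$ is bounded w.h.p. For small $\delta$, this contradicts the claim for one of the finitely many $\bar R$.\hfill$\blacksquare$

\section{Phase Transition for Local Optimality}

We now allow arbitrary $\alpha$ and $\sigma>0$. A penalty is \emph{$\epsilon$-close} to $R_L$ if $|R-R_L|\le\epsilon$ on $[0,1/\epsilon]$. Every such neighborhood contains log-sum penalties, $\ell_p$ penalties with $p<1$, and sums of $\ell_1$ and $\ell_0$ penalties. The last two have discontinuous proximal operators.

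\begin{theorem}\label{thm:local}
Let $m=m_{\tau_L}$, and recall that $m(\theta_L)=\theta_L$.

(a) Suppose that $m(t)>\theta_L$ for all $t>\theta_L$, and that $\liminf_{t\to\infty,\,\tau\to\tau_L}m_\tau(t)>\theta_L$. Then there is $\epsilon>0$ such that, for each concave penalty $\epsilon$-close to $R_L$, w.h.p.\ all global minimizers have MSE at least $E_L-o(1)$.

(b) Suppose that $m(t)<\theta_L$ for some $t>\theta_L$. Then for every $\epsilon>0$ there is a concave penalty $\epsilon$-close to $R_L$ for which the MSE of the global minimizers converges in probability to a constant smaller than $E_L$.
\end{theorem}

\subsection{Proof of Part (a)}

By \eqref{eq:excluded}, it suffices to exclude every $\tau\in[s(0),\tau_L)$ for all $R$ close enough to $R_L$. Suppose instead that $R_n\to R_L$ locally uniformly and that $\tau_n\in[s(0),\tau_L)$ is not excluded for $R_n$. Pass to a subsequence on which $\tau_n$ converges.

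For $R_L$ and any $\tau<\tau_L$, a solution of \eqref{eq:balance} has $Y=0$ and, by \eqref{eq:below}, $s>\tau$. Then \eqref{eq:rough} and \eqref{eq:fixedD} force $D=0$, and \eqref{eq:margin} excludes $\tau$. With $\lambda$ and the test variable fixed, both $\Phi_0$ and the attainable value are continuous in $(R,\tau)$. Hence $\tau_n\to\tau_L$.

For $(R_L,\tau_L)$, the function $\lambda\mapsto\beta_S-\tau/\lambda$ vanishes at $\lambda_L$. Its derivative there is positive, because $s$ is stationary and $d$ decreases. We can thus choose solutions $\lambda_n\to\lambda_L$ of \eqref{eq:balance}. We now drop the index $n$, and all asymptotic notation in this proof refers to $n\to\infty$. We have $\theta\to\theta_L$, $s\to\tau_L$, and $d-Q(\theta)\to0$, and $k$ tends to $Q(\theta_L)/\alpha<1$.

By \eqref{eq:mprime}, $m'(\theta_L)>0$. Together with the assumptions of (a), this verifies the hypotheses of Lemma~\ref{lem:scalar} for a fixed $\mu>0$ and all large $n$. Put $\delta=s-\tau$. Lemma~\ref{lem:key} gives
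\[
\delta>0,\qquad Y=O(\delta),\qquad D=O(\delta).
\]
The two terms in \eqref{eq:margin} may be comparable. We reduce the loss to $o(\delta^2)$ by freezing the support and the shrinkage of an iterate.

\emph{Step 1: a second stage of iterations.}
Run \eqref{eq:iteration} until $\|Z_{T+1}-Z_T\|\le D+\delta$. Put $H_T=X+\tau Z_T$, $x_T=S(H_T)$, and $a=\sgn x_T\in\{0,\pm1\}$. For $t\ge T$, continue with
\[
f_{t+1}=a\bigl(|x_T|+a\tau(Z_t-Z_T)\bigr)_+ .
\]
At $t=T$, this agrees with \eqref{eq:iteration}.

Let $V$ be the difference of two fields, both within $o(1)$ of $Z_T$ in $L^2$. Since $V$ is orthogonal to their sum, $\E[VZ_T]=o(\|V\|)$. Decomposing $V$ along $Z_T$ gives
\begin{align}
\E[V^2;|H_T|>\theta]=(Q(\theta)+o(1))\|V\|^2 .\label{eq:contract}
\end{align}
While the fields stay within $o(1)$ of $Z_T$, we also have $\|e_t\|=\sqrt\alpha\,\tau+o(1)$ and
\[
\|Z_{t+1}-Z_t\|\le\frac{\|f_{t+1}-f_t\|}{\min(\|e_{t+1}\|,\|e_t\|)}.
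\]
By \eqref{eq:contract} and $Q(\theta_L)<\alpha$, consecutive distances contract by a fixed factor below one. By induction, all later fields stay within $O(\delta)$ of $Z_T$. Stop when $\|Z_{t+1}-Z_t\|\le\delta^3$. Set $f=f_{t+1}$, $Z=Z_t$, $H=X+\tau Z$, and $V=Z-Z_T$.

\emph{Step 2: comparison with the proximal operator.}
Put $\Delta=f-S(H)$. By \eqref{eq:rough} and $|f-x_T|\le\tau|V|$, we have $\|\Delta\|=O(\delta)$. Let $\mathcal C$ be the event that $\theta$ or $-\theta$ lies between $H_T$ and $H$. By \eqref{eq:cross}, $\Prob(\mathcal C)=O(\delta)$. Off $\mathcal C$, we have $f-x_T=\tau V\mathbb{I}_{\{|H_T|>\theta\}}$. Hence
\[
|\Delta|\le|\xi(H)-\xi(H_T)|+2\tau|V|\mathbb{I}_{\mathcal C}.
\]
Since $\E[Z\xi(H)]=\tau(d-Q(\theta))\to0$, \eqref{eq:cross} gives $\E|\Delta|=o(\delta)$.

By truncation, $\E[g\Delta]=o(\delta)$ uniformly over any family of variables $g$ with uniformly integrable squares. Apply this to standard normals, and to $S(H)-X$, which is bounded by $\tau|Z|+\theta$. We obtain
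\begin{align}
\|\Pi\Delta\|=o(\delta),\quad s_f-s=o(\delta),\quad\beta_f-\beta=o(\delta).\label{eq:littleo}
\end{align}

\emph{Step 3: the objective value.}
When $x_T\ne0$, the variable $f$ is zero or has the sign of $x_T$. Concavity gives $\lambda R(f)\le\lambda R(x_T)+(H_T-x_T)(f-x_T)$. This also holds when $x_T=f=0$. Since $f-x_T$ lies between $0$ and $\tau V$,
\[
Hf-\tfrac12f^2-\lambda R(f)\ge\psi(H_T)+\tau Vx_T+\tfrac12(f-x_T)^2 .
\]
Now $H$ and $H_T$ have the same law, and $\E[Vx_T]=-\tau d\|V\|^2/2$. Using \eqref{eq:contract} and $\E[V^2;\mathcal C]=o(\|V\|^2)$, we get
\[
W_f\le\tfrac12\tau^2\|V\|^2\bigl(d-Q(\theta)+o(1)\bigr)=o(\delta^2).
\]
By Lemma~\ref{lem:upper} and \eqref{eq:littleo}, the value $\beta_f^2/2+\E R(f)+o(\delta^2)$ is attainable. By \eqref{eq:identity}, it equals
\[
\Phi_0-\alpha\delta^2/(2\lambda)+o(\delta^2)<\Phi_0 .
\]
Thus $\tau_n$ is excluded for large $n$, a contradiction.\hfill$\blacksquare$

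\subsection{Proof of Part (b)}

Choose $t_0>\theta_L$ and $l>0$ such that $m<\theta_L$ on $[t_0,t_0+l]$. For small $\nu>0$, let $S=\eta_{\theta_L}+\xi$, where
\[
\xi(h)=\nu\sgn(h)\min\{(|h|-t_0)_+,l\}.
\]
By \eqref{eq:risk}, $E_S<E_L$ at $\tau_L$. At any fixed $\tau<\tau_L$, \eqref{eq:below} gives $\sigma^2+E_S>\alpha\tau^2$ for small $\nu$. Hence $\alpha\tau^2=\sigma^2+E_S$ has a solution $\tau<\tau_L$ that tends to $\tau_L$ as $\nu\to0$. Write $E=E_S<E_L$ for its error.

Set $\lambda=1/(\alpha-d)$, and define a continuous penalty by $\lambda R'(S(h))=h-S(h)$ for $h>\theta_L$. It is concave, its proximal operator at $\lambda$ is $S$, and it tends to $R_L$ as $\nu\to0$. Equation \eqref{eq:balance} holds with $s=\tau$. Since $(1+\nu)^2Q(\theta_L)<\alpha$ for small $\nu$, \eqref{eq:poincare} and \eqref{eq:fixedD} force $D=0$. Thus $\Phi_0(\tau,\lambda)$ is attainable.

We next bound the error of a minimizer. For small $\nu$, we have $R\ge R_L/2$. Hence $F_R(\hat{\bm{x}})\le F_R(\bm{0})$ bounds $\|\hat{\bm{x}}\|_1/N$ and $\|\bm{A}\hat{\bm{x}}\|_2/\sqrt N$. Gordon's inequality on the sphere, together with $\bm{h}^\top\bm{x}\le K\|\bm{x}\|_1+\|\eta_K(\bm{h})\|_2\|\bm{x}\|_2$, shows for large $K$ that w.h.p.
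\[
\|\bm{A}\bm{x}\|_2+K\|\bm{x}\|_1/\sqrt N\ge\tfrac12\sqrt\alpha\,\|\bm{x}\|_2\quad\text{for all }\bm{x}.
\]
So $\MSE(\hat{\bm{x}})\le B$ w.h.p., with $B>E_L$ independent of $\nu$.

Finally, keep $\beta$ fixed and set $1/\lambda'=1/\lambda+\zeta$ and $\tau'=\beta\lambda'$. We can write
\begin{multline*}
\Phi(E';\tau',\lambda')=\alpha\beta s(E')-\frac{\beta^2}2-\frac{E'}{2\lambda'}\\
+\E\min_x\Bigl\{\frac{(x-X)^2}{2\lambda'}-\beta Z(x-X)+R(x)\Bigr\}.
\end{multline*}
At $\zeta=0$, the function in braces has minimizer $S(H)$ and is strongly convex with constant $\kappa=1/((1+\nu)\lambda)$. For $\zeta>-\kappa$, its expected minimum therefore changes by at least $E\zeta/(2+2\zeta/\kappa)$. Choosing $1+\zeta/\kappa=\sqrt{E/E'}$ gives
\begin{multline*}
2\lambda\bigl(\Phi(E';\tau',\lambda')-\Phi_0(\tau,\lambda)\bigr)\\
\ge\frac{(\sqrt{E'}-\sqrt E)^2}{1+\nu}-\bigl(\sqrt{\sigma^2+E'}-\sqrt{\sigma^2+E}\bigr)^2 .
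\end{multline*}
For $E'=0$, let $\zeta\to\infty$. Once $\nu B<\sigma^2$, the right-hand side is positive for all $E'\in[0,B]\setminus\{E\}$. Lemma~\ref{lem:lower} and a finite cover give $\MSE(\hat{\bm{x}})\to E$.\hfill$\blacksquare$

\section{The Bernoulli--Gaussian Case}

Let $X\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ with $0<\rho\le1$, as in~\cite{MO}. The noiseless $\ell_1$ recovery threshold is $\alpha_{\ell_1}(\rho)=\lim_{\tau\to0}r_*(\tau)/\tau^2$~\cite{DMM}.

\begin{corollary}\label{cor:bg}
(a) There is $\alpha_0(\rho)>0$ such that the conclusion of Theorem~\ref{thm:global} holds for all $\alpha\le\alpha_0(\rho)$ and all $\sigma>0$. For every other $\alpha$, it holds when $\sigma$ is large enough.

(b) Suppose that $\rho=1$, or that
\begin{align}
5\rho(\rho-\alpha)^3\ge\alpha^2(1-\rho)^2 .\label{eq:region}
\end{align}
Then for every $\sigma>0$, the conclusion of Theorem~\ref{thm:local}(a) holds. Moreover, every SE fixed point $\alpha\tau^2=\sigma^2+E_S$, for the proximal operator $S$ of any concave penalty, has $E_S\ge E_L$. This includes log-sum AMP under any smoothing rule.

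(c) If $\rho<1$, $\alpha>\alpha_{\ell_1}(\rho)$, and $\sigma$ is small enough, then the global minimizer for some concave penalty has limiting MSE smaller than $E_L$.
\end{corollary}

\begin{IEEEproof}
Given $H=t$, the posterior probability $\varpi$ that $X\ne0$ has odds $o_0e^{z}$, where
\[
o_0=\frac{\rho\tau}{(1-\rho)\sqrt{1+\tau^2}},\qquad z=\frac{t^2}{2\tau^2(1+\tau^2)}.
\]
We set $1/o_0=0$ if $\rho=1$. Differentiating $b(t)=\varpi t/(1+\tau^2)$ gives
\[
(1+\tau^2)b'(t)=1+(1-\varpi)(2\varpi z-1)\le1+2e^{-3/2}/o_0 .
\]
Thus $g(t)=t-b(t)$ has derivative at least
\[
\Gamma(\tau)=1-\frac{1+2e^{-3/2}/o_0}{1+\tau^2},
\]
which increases to one with $\tau$. If $\Gamma(\tau)>0$, then $p$ is nonincreasing, so $\E(|H|-t)_+\ge Q(t)^2/(2p(t))$. Since $m(t)=\E[g(|H|)\mid|H|>t]$, \eqref{eq:mprime} yields $m_\tau'\ge\Gamma(\tau)/2$.

(a) As $\alpha\to0$, we have $\omega=O(\alpha\log(1/\alpha))$ and $\tau_0^2\ge\rho/\alpha$, uniformly in $\sigma$. As $\sigma\to\infty$ with $\alpha$ fixed, $\omega\to0$ and $\tau_0\to\infty$. In both cases, Theorem~\ref{thm:global} applies with $\mu=1/4$.

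(b) Every denoiser has risk at least $\rho\tau^2/(1+\tau^2)$, the Bayes risk when the support is known. Hence every SE fixed point, including $\tau_L$, has $1+\tau^2\ge\rho/\alpha$. Condition \eqref{eq:region} then gives $5\rho^2\tau^6\ge(1-\rho)^2(1+\tau^2)$. As $4e^{-3}<1/5$, it follows that $\Gamma(\tau)>0$. For $\rho=1$, $\Gamma$ is always positive. Theorem~\ref{thm:local}(a) now applies. At a fixed point, Lemma~\ref{lem:scalar} gives $E_S\ge r_*(\tau)$, so $\tau\ge\tau_L$ by \eqref{eq:below}.

(c) We have $\tau_L^2\le\sigma^2/(\alpha-\alpha_{\ell_1})$. Hence $\tau_L$, $E_L$, and $\theta_L$ tend to zero with $\sigma$. The identity $m(\theta_L)=\theta_L$ gives
\[
\theta_L/\tau_L\ge\tau_Lp(\theta_L)\ge2(1-\rho)\phi(\theta_L/\tau_L),
\]
so $\theta_L/\tau_L$ stays away from zero. Since $m(1)=O(\tau_L^2)$, Theorem~\ref{thm:local}(b) applies with $t=1$.
\end{IEEEproof}

\section{Discussion and Future Work}

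At sufficiently low measurement rates, the advantage of the LASSO reported in~\cite{MO} cannot be reversed by a different concave penalty, by data-dependent tuning, or by exact global optimization. Morita and Ohzeki suggested that the shrinkage of large entries is responsible for this advantage, and our criterion makes the suggestion precise. By \eqref{eq:stein}, $m(t)$ is the average outward noise among effective observations larger than $t$ in magnitude. Relaxing the shrinkage of those observations helps to first order exactly when this noise is smaller than the LASSO threshold.

The tail of the signal law also matters. If $|X|$ has no finite exponential moment, then $\liminf_{t\to\infty}m(t)=0$. Theorem~\ref{thm:local}(b) then shows that some concave penalty beats the LASSO at every measurement rate and every positive noise level.

The constants in \eqref{eq:regimes} are conservative, and Theorem~\ref{thm:global} does not cover all of the region \eqref{eq:region}. In the rest of that region, we have proved local optimality and the SE comparison, but not global optimality. Closing this gap seems to require sharper information about weak penalties close to $\ell_0$, whose minimizers nearly interpolate the data. The boundary cases of Theorem~\ref{thm:local} also remain open.

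\begin{thebibliography}{99}
\bibitem{Tib} R. Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. R. Stat. Soc. B}, vol.~58, 1996.
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin, and S. P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.
\bibitem{FL} J. Fan and R. Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, 2001.
\bibitem{Zh} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, 2010.
\bibitem{MO} K. Morita and M. Ohzeki, ``Sparse signal recovery using log-sum regularization and adaptive smoothing,'' arXiv:2605.10626, 2026.
\bibitem{MRO} K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, ``Phase transition in compressed sensing using log-sum penalty and adaptive smoothing,'' arXiv:2604.13511, 2026.
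\bibitem{HTT} T. Hastie, R. Tibshirani, and R. J. Tibshirani, ``Best subset, forward stepwise or lasso? Analysis and recommendations based on extensive comparisons,'' \emph{Statist. Sci.}, vol.~35, 2020.
\bibitem{MRD} R. Mazumder, P. Radchenko, and A. Dedieu, ``Subset selection with shrinkage: Sparse linear modeling when the SNR is low,'' \emph{Oper. Res.}, vol.~71, 2023.
\bibitem{GWM} Y. Guo, H. Weng, and A. Maleki, ``Signal-to-noise ratio aware minimaxity and higher-order asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{Zheng} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, ``Does $\ell_p$-minimization outperform $\ell_1$-minimization?'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{BM} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
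\bibitem{CM} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{Vil} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, ``Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula,'' arXiv:2502.20003, 2025.
\bibitem{MS} A. Montanari and B. Saeed, ``Topological trivialization in non-convex empirical risk minimization,'' arXiv:2602.14969, 2026.
\bibitem{LAP} S. X. Liu, T. Adhikari, and P. Pandit, ``Precise asymptotics of non-convex M-estimators,'' arXiv:2611.30798, 2026.
\bibitem{MMB} A. Mousavi, A. Maleki, and R. G. Baraniuk, ``Consistent parameter estimation for LASSO and approximate message passing,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone, ``Minimax risk over $\ell_p$-balls for $\ell_q$-error,'' \emph{Probab. Theory Relat. Fields}, vol.~99, 1994.
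\bibitem{Led} M. Ledoux, ``Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space,'' \emph{Bull. Sci. Math.}, vol.~118, 1994.
\bibitem{Gor} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 1988.
\bibitem{Bol} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``The noise-sensitivity phase transition in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}

\end{document}
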